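# On the Growth of the Lipschitz Constant of the Solution Map in Semidefinite Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

In this paper, we ask how the Lipschitz constant of the solution map of a semidefinite linear complementarity problem grows with the order of the matrices, when distances are measured in a Schatten $p$-norm. Let $A$ be a positive definite matrix, not necessarily symmetric, whose numerical range subtends the angle $2\theta$ at the origin. For the multiplicative transformation of $A\otimes I_m$, we show that the constant grows like $m^\gamma$, up to a factor $\log^2 m$, where
$$\gamma=\max\{0,\ 2\theta/\pi-\min(1/p,\,1-1/p),\ 4\theta/\pi-1\}.$$
We also consider strongly monotone transformations of the full matrix space that commute with transposition, acting blockwise on block matrices. Among these, we prove that the constant stays bounded for every $1<p<\infty$ only for $X\mapsto PXP$ with $P$ symmetric and positive definite. In particular, boundedness fails for large $p$ for the Lyapunov transformation of every nonscalar positive definite matrix.

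*Key words*: semidefinite linear complementarity problem (SDLCP); Lipschitz constant; Schatten norm; numerical range; Toeplitz matrix.

## 1. Introduction.

Write $\mathcal S^n$ for the space of real symmetric matrices of order $n$. For a linear map $L:\mathcal S^n\to\mathcal S^n$ and $Q\in\mathcal S^n$, the problem SDLCP$(L,Q)$ asks for $X$ with
$$X\succeq0,\qquad Y=L(X)+Q\succeq0,\qquad XY=0 .$$
If there is exactly one solution $\phi_L(Q)$ for every $Q$, then $L$ has the GUS-property. In that case, let $\operatorname{Lip}_p(L)$ be the Lipschitz constant of $\phi_L$ in the Schatten $p$-norm.

Balaji et al. [1] studied the Lipschitz continuity of $\phi_L$, with particular attention to the multiplicative, Lyapunov and Stein transformations
$$M_A(X)=AXA^T,\qquad L_A(X)=AX+XA^T,\qquad S_A(X)=X-AXA^T .$$
They showed, for example, that $\phi_{M_A}$ can be Lipschitzian only if $A$ or $-A$ is positive definite. This condition was known to give the GUS-property; see Gowda et al. [8]. Further conditions for Lipschitz continuity are due to Chen and Qi [4] and Miao and Chen [13]. Ma and Sun [11] proved that the Aubin property and strong regularity coincide for a class of problems containing the SDLCP.

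These results concern a fixed order $n$, where the choice of norm is immaterial. The standard quantitative fact is that $\langle L(X),X\rangle\ge a\|X\|_2^2$ implies $\operatorname{Lip}_2(L)\le1/a$, and hence
$$\operatorname{Lip}_p(L)\le a^{-1}n^{|1/2-1/p|}. \tag{1}$$

Much more is known when $L$ is the identity, because $\phi_L(Q)$ is then the negative part of $Q$. Kato [9] showed that its Lipschitz constant in the spectral norm is unbounded in $n$. Davies [6] proved that the constant is bounded for every $1<p<\infty$. For $p=1,\infty$ the growth is logarithmic. Potapov and Sukochev [15] extended the theorem of Davies to all Lipschitz functions of $Q$, and Caspers et al. [3] found the sharp dependence on $p$. In general, however, $\phi_L(Q)$ does not commute with $Q$, so this theory does not apply.

This leads to two questions. Does the theorem of Davies hold for the solution maps of [1]? If it does not, how fast do the constants grow? To vary the order, we let $L$ act blockwise on block matrices. For the three transformations above, this replaces $A$ by $A\otimes I_m$.

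In §2 we answer the first question for transformations that commute with transposition and are strongly monotone on all of $R^{n\times n}$. The constants are always bounded for $p$ near $2$. They are bounded for all $1<p<\infty$ only when $L=M_P$ with $P\succ0$, which is the case of Davies up to a congruence (Theorems 2.1 and 2.2).

In §3 we answer the second question for $M_A$, for every positive definite $A$ and every $1\le p\le\infty$, up to a factor $\log^2m$ (Theorem 3.1). The exponent depends on $A$ only through the half-angle $\theta$ of its numerical range. In the spectral norm it is $2\theta/\pi$, so any asymmetry of $A$ turns the logarithm into a power. In the Frobenius norm it is $\max\{0,4\theta/\pi-1\}$. Finally, we show that for $p\geq2$ the exponent in (1) cannot be lowered for Lyapunov or Stein transformations.

### 1.1. Notation and Preliminaries.

(i) We write $X\succeq0$ ($\succ0$) for Hermitian positive semidefinite (definite) matrices. We put $\langle X,Y\rangle=\operatorname{tr}(Y^*X)$, and $X\circ Y$ is the entrywise product.

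(ii) $\|X\|_p$ is the $\ell^p$-norm of the singular values of $X$, and $\|\cdot\|_{p\to p}$ is the induced norm of a linear map on complex matrices. We put $1/p+1/p'=1$ and $p^*=\max(p,p')$.

(iii) As in [1], a real matrix $A$ is called positive definite if $A+A^T\succ0$. Its *angle* is
$$\theta(A)=\max\{|\arg x^*Ax|:0\ne x\in C^n\}<\pi/2 .$$

(iv) For a scalar or matrix function $g$ on the unit circle, $T_k(g)=[\hat g(i-j)]_{i,j=1}^k$ is its (block) Toeplitz matrix. The norm $\|g\|_{L^p}$ is the $L^p(dt/2\pi)$-norm of $\|g(t)\|_p$. The orthogonal projection of $L^2$ onto the Hardy space $H^2$ is $\Pi_+$.

**Definition 1.1.** A linear map $L$ on $R^{n\times n}$ is *admissible* if $L(X^T)=L(X)^T$. We write it as $L(X)=\sum_lA_lXA_l'$ with real coefficients, and put
$$L^{(m)}(X)=\sum_l(A_l\otimes I_m)X(A_l'\otimes I_m).$$
These formulas are also used for complex $X$. Complementarity problems refer to the restrictions to real symmetric matrices. We say that

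(i) $L$ is *strongly monotone on* $R^{n\times n}$ if $\langle L(X),X\rangle>0$ for all nonzero $X\in R^{n\times n}$;

(ii) $L$ is *uniformly $p$-Lipschitzian* if every $L^{(m)}$ has the GUS-property and $\sup_m\operatorname{Lip}_p(L^{(m)})<\infty$.

Bordering $Q$ and $X$ with zeros shows that $\operatorname{Lip}_p(L^{(m)})$ is nondecreasing in $m$.

**Definition 1.2.** A set $D\subseteq\{1,\dots,N\}^2$ is a *staircase* if $(i,j)\in D$, $i'\le i$ and $j'\le j$ imply $(i',j')\in D$. The map $\Pi_D$ replaces the entries outside $D$ by zeros. We put $\Delta_k=\{(i,j):i+j\le k+1\}$.

Up to permutations, a staircase is a submatrix of a triangular pattern of order $2N$. The classical bounds for triangular truncation therefore take the following form.

**Theorem 1.1** (Gohberg and Krein [7], Kwapień and Pełczyński [10]). *For every staircase $D$ of order $N$ and every $p$, we have $\|\Pi_D\|_{p\to p}\le C\log(N+2)$, with $C$ absolute. If $1<p<\infty$, then $\|\Pi_D\|_{p\to p}\le t_p$, with $t_p$ depending only on $p$. Moreover, $\|\Pi_{\Delta_k}\|_{\infty\to\infty}\to\infty$ as $k\to\infty$.*

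**Theorem 1.2** (Stein interpolation; see Simon [16]). *Let $\Psi_z$ be a bounded continuous family of linear maps on $C^{n\times n}$, defined for $0\le\operatorname{Re}z\le1$ and analytic in the interior. Suppose that $\|\Psi_z\|_{p_j\to p_j}\le C_j$ on $\operatorname{Re}z=j$, for $j=0,1$. If $0\le s\le1$ and $1/p=(1-s)/p_0+s/p_1$, then $\|\Psi_s\|_{p\to p}\le C_0^{1-s}C_1^s$.*

We need three standard facts on Toeplitz matrices and operators; see Böttcher and Silbermann [2].

**(T1)** $\|T_k(g)\|_p\le k^{1/p}\|g\|_{L^p}$.

**(T2)** For bounded $g_1,g_2$,
$$\|T_k(g_1)T_k(g_2)-T_k(g_1g_2)\|_2^2\le\|g_1\|_{L^\infty}^2\sum_j\min(|j|,k)\|\hat g_2(j)\|_2^2=o(k).$$

**(T3)** Let $\sigma$ be a bounded scalar function with $\inf\operatorname{Re}\sigma>0$. Then $y\mapsto\Pi_+(\sigma y)$ is invertible on $H^2$, and the solution of $\Pi_+(\sigma y)=1$ is the Wiener–Hopf factor
$$y(z)=\exp\Big(-\int_{-\pi}^{\pi}\frac{\log\sigma(t)}{1-ze^{-\mathrm it}}\,\frac{dt}{2\pi}\Big),\qquad|z|<1,$$
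where $\log$ is the principal branch.

## 2. Main results.

We begin with a criterion for upper bounds. Its proof uses the smoothing function familiar from continuation methods; see Chen and Tseng [5].

**Lemma 2.1.** *Let $L:\mathcal S^n\to\mathcal S^n$ be linear. Suppose that $\|X\|_p\le C\|L(X)+GXG\|_p$ for all $X,G\in\mathcal S^n$ with $G\succ0$. Then $L$ has the GUS-property and $\operatorname{Lip}_p(L)\le C$.*

*Proof.* For $\mu\ge0$ and $Z\in\mathcal S^n$, put
$$X_\mu(Z)=\tfrac12\big(Z+(Z^2+4\mu I)^{1/2}\big),\qquad Q_\mu(Z)=X_\mu(Z)-Z-L(X_\mu(Z)).$$
Let $\mu>0$. Then $X_\mu-Z=\mu X_\mu^{-1}$. Differentiating in a direction $\dot Z$, with $G=\sqrt\mu X_\mu^{-1}$, we get
$$\dot Q=-L(\dot X)-G\dot XG,\qquad\dot Z=\dot X-L(\dot X)-\dot Q .$$
Thus $\|\dot X\|_p\le C\|\dot Q\|_p$, and the derivative of $Q_\mu$ has a uniformly bounded inverse. By Hadamard's theorem [14, Theorem 5.3.10], $Q_\mu$ is a diffeomorphism of $\mathcal S^n$. The derivative of $X_\mu\circ Q_\mu^{-1}$ has norm at most $C$, so
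$$\|X_\mu(Z)-X_\mu(Z')\|_p\le C\|Q_\mu(Z)-Q_\mu(Z')\|_p. \tag{2}$$

By continuity, (2) also holds for $\mu=0$. If $X$ solves SDLCP$(L,Q)$ and $Z=X-L(X)-Q$, then $X=X_0(Z)$ and $Q=Q_0(Z)$. This proves uniqueness and the Lipschitz bound.

For existence, (2) with $Z'=0$ shows that $X=X_\mu(Q_\mu^{-1}(Q))$ stays bounded as $\mu\downarrow0$. Because $X\succ0$ and $L(X)+Q=\mu X^{-1}$, every limit point is a solution. □

**Lemma 2.2.** *Let $G_1,G_2\succ0$ have order $n$. The inverse of $X\mapsto X+G_1XG_2$ has $p\to p$ norm at most $C\log(n+2)$. This norm is at most $t_p$ if $1<p<\infty$, and at most $1$ if $p=2$.*

*Proof.* By unitary invariance, assume that $G_1$ and $G_2$ are diagonal, with nondecreasing entries $g_i$ and $h_j$. The inverse multiplies the $(i,j)$-entry by $1/(1+g_ih_j)$. Hence it equals $\int_0^\infty\Pi_{D(s)}(1+s)^{-2}ds$, where $D(s)$ is the staircase $\{g_ih_j<s\}$. Now apply Theorem 1.1. □

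The first part of the next theorem adapts the perturbation argument of Meyers [12].

**Theorem 2.1.** (i) *If $L$ is admissible and strongly monotone on $R^{n\times n}$, then $L$ is uniformly $p$-Lipschitzian for all $p$ in a neighbourhood of $2$.*

(ii) *If $P\in\mathcal S^n$ and $P\succ0$, then $M_P$ is uniformly $p$-Lipschitzian for all $1<p<\infty$.*

*Proof.* (i) Choose $\delta>0$ with $\|\mathrm{id}-\delta L\|_{2\to2}<1$. The map $\mathrm{id}-\delta L^{(m)}$ has this same $2\to2$ norm, and its $p\to p$ norms are bounded independently of $m$. Interpolate between $p=2$ and $p=4$ or $4/3$, using Lemma 2.2. For $p$ near $2$, we obtain $q<1$ such that
$$\|\mathrm{id}-\delta L^{(m)}\|_{p\to p}\,\|(\mathrm{id}+\delta M_G)^{-1}\|_{p\to p}\le q$$
for all $m$ and all real $G\succ0$. A Neumann series now bounds the inverse of
$$\delta(L^{(m)}+M_G)=(\mathrm{id}+\delta M_G)-(\mathrm{id}-\delta L^{(m)})$$
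uniformly, and Lemma 2.1 applies.

(ii) We have $PXP+GXG=P^{1/2}(X'+G'X'G')P^{1/2}$, where $X'=P^{1/2}XP^{1/2}$ and $G'=P^{-1/2}GP^{-1/2}$. Use this with $P\otimes I_m$ in place of $P$, and apply Lemmas 2.1 and 2.2. □

We next show that there are no other examples of type (ii) among the transformations in (i). Three lemmas are needed. The first is a quantitative, off-diagonal relative of the result on principal subtransformations in [1, Lemma 2.3]. For isometries $U,V:C^N\to C^n\otimes C^m$, put
$$L_{U,V}(B)=U^*L^{(m)}(UBV^*)V\qquad(B\in C^{N\times N}).$$

**Lemma 2.3.** *Let $L$ be admissible. Suppose that $L^{(4m)}$ has the GUS-property and $\operatorname{Lip}_p(L^{(4m)})\le C$. If $D$ is a staircase and*
$$B=\Pi_DB,\qquad\Pi_DL_{U,V}(B)=\Pi_DW, \tag{3}$$
*then $\|B\|_p\le C\|W\|_p$.*

*Proof.* Complete $U$ and $V$ to unitary matrices, border $B$ and $W$ with zeros, and keep $D$. This reduces the lemma to the case $N=nm$.

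The map
$$X\mapsto\operatorname{Re}X\otimes I_2+\operatorname{Im}X\otimes\begin{bmatrix}0&-1\\1&0\end{bmatrix},$$
with entrywise real and imaginary parts, preserves products and adjoints. It multiplies $p$-norms by $2^{1/p}$ and intertwines $L^{(2m)}$ with $L^{(4m)}$. Hence any two complementary pairs of Hermitian positive semidefinite matrices of order $2nm$ satisfy
$$\|X-X'\|_p\le C\|Y-Y'-L^{(2m)}(X-X')\|_p. \tag{4}$$

Let $\Lambda_1,\Lambda_2\succ0$ be diagonal, let $E\in C^{N\times N}$, and put
$$X=U\Lambda_1U^*\oplus0,\qquad Y=0\oplus V\Lambda_2V^*,\qquad\Omega=\begin{bmatrix}0&-UEV^*\\VE^*U^*&0\end{bmatrix}.$$
Conjugation by the unitary matrix $e^{s\Omega}$ preserves complementarity. At $s=0$, the derivatives of the conjugates of $X$ and $Y$ are Hermitian with zero diagonal blocks. Their upper right blocks are $U\Lambda_1EV^*$ and $-UE\Lambda_2V^*$. Writing $B'=\Lambda_1E$, we obtain from (4)
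$$\|B'\|_p\le C\|L_{U,V}(B')+\Lambda_1^{-1}B'\Lambda_2\|_p\qquad\text{for all }B'. \tag{5}$$

Let $d_i$ be the length of row $i$ of $D$. Take $\Lambda_1=\operatorname{diag}(s^{d_i+1/2})$ and $\Lambda_2=\operatorname{diag}(s^j)$. The matrix $R=W-L_{U,V}(B)$ vanishes on $D$. Put $B'=B+\Lambda_1R\Lambda_2^{-1}$ and let $s\to\infty$. Then $B'\to B$ and $\Lambda_1^{-1}B'\Lambda_2\to R$, so (5) gives the result. □

For the rest of this section, $L$ is admissible and strongly monotone on $R^{n\times n}$. There is then $a>0$ with $\operatorname{Re}\langle L_{U,V}(B),B\rangle\ge a\|B\|_2^2$. Thus (3) has a unique solution $B=\Phi(W)$ for every $W$.

Let $s_p(L)$ be the supremum of $\|\Phi\|_{p\to p}$ over all $m,U,V,D$. The adjoint of $\Phi$ is the corresponding operator for the adjoint $L^T$. Together with Lemma 2.3, this gives
$$s_{p'}(L^T)=s_p(L)\le\sup_m\operatorname{Lip}_p(L^{(m)}). \tag{6}$$
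For unit vectors $u,v\in C^n$, define
$$\sigma(u,v)=\langle L(uv^*),uv^*\rangle=\sum_l(u^*A_lu)(v^*A_l'v).$$
Note that $\operatorname{Re}\sigma\ge a$.

**Lemma 2.4.** *Let $2\le p\le\infty$ and $s_p(L)<\infty$. Let $u_\omega(t)$ and $v_\omega(t)$, with $\omega$ in a finite set $\mathcal I$, be step functions from the circle to the unit sphere of $C^n$. For $0\le r<1$, define a matrix $\Xi$ by*
$$\Xi_{\omega\omega'}=\exp\Big(-\int_{-\pi}^{\pi}\frac{\log\sigma(u_\omega(t),v_{\omega'}(t))}{1-re^{-\mathrm it}}\,\frac{dt}{2\pi}\Big).$$
*Then, for every $Z\in C^{\mathcal I\times\mathcal I}$,*
$$\|\Xi\circ Z\|_p\le s_p(L)\Big(\frac{1+r}{1-r}\Big)^{1/p}\|Z\|_p .$$

*Proof.* Partition the circle into finitely many arcs $E_\nu$ on which all the step functions are constant. On $C^k\otimes C^{\mathcal I}$, define the isometry
$$U\big((x_\omega)_\omega\big)=\big(u_\omega(E_\nu)\otimes T_k(1_{E_\nu})^{1/2}x_\omega\big)_{\omega,\nu},$$
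and define $V$ in the same way from the $v_\omega$. Then
$$L_{U,V}(B)=\sum_lT_k(a_l)BT_k(a_l'),$$
where $a_l=\operatorname{diag}(u_\omega^*A_lu_\omega)$ and $a_l'=\operatorname{diag}(v_\omega^*A_l'v_\omega)$. With $\boldsymbol\sigma(t)=[\sigma(u_\omega(t),v_{\omega'}(t))]$, we have $\sum_la_lga_l'=\boldsymbol\sigma\circ g$ for every matrix function $g$.

The block lower triangular pattern becomes a staircase when its rows are reversed, and this reversal can be absorbed in $U$. Hence there is a block lower triangular $B_k$ such that $L_{U,V}(B_k)$ agrees with $I_k\otimes Z$ on this pattern and
$$\|B_k\|_p\le s_p(L)k^{1/p}\|Z\|_p .$$
Because $p\ge2$, we also have $\|B_k\|_2=O(k^{1/2})$.

Let $y_k$ be the analytic matrix polynomial whose $j$th coefficient is $k^{-1}\sum_i(B_k)_{i+j,i}$. Then
$$\int\langle y_k,g\rangle\,\frac{dt}{2\pi}=k^{-1}\langle B_k,T_k(g)\rangle$$
for all bounded $g$. By (T1) and duality, $\|y_k\|_{L^p}\le s_p(L)\|Z\|_p$. A subsequence converges in the weak-star topology to a matrix function $y$ with entries in $H^p$ and with the same bound.

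If $g$ is an analytic matrix polynomial, then $T_k(g)$ is block lower triangular. By (T2),
$$\langle Z,\hat g(0)\rangle=k^{-1}\langle L_{U,V}(B_k),T_k(g)\rangle=k^{-1}\langle B_k,T_k(\overline{\boldsymbol\sigma}\circ g)\rangle+o(1).$$
Passing to the limit gives $\Pi_+(\boldsymbol\sigma\circ y)=Z$. Applying (T3) to each entry, we get $y(r)=\Xi\circ Z$.

Finally, $y(r)$ is the Poisson integral of $y$, and the Poisson kernel is at most $(1+r)/(1-r)$. Jensen's inequality gives the assertion. □

**Lemma 2.5.** *Suppose that $L$ is not of the form $M_P$ with $P\in\mathcal S^n$, $P\succ0$. Then there are unit vectors $u_1,u_2,v_1,v_2$, a real number $h\ne0$, and $Z_0\in C^{2\times2}$ such that*
$$\|\Gamma\circ Z_0\|_\infty>\|Z_0\|_\infty,\qquad\text{where }\ \Gamma=[e^{\mathrm ihw_{ij}}],\quad w_{ij}=\log\sigma(u_i,v_j).$$

*Proof.* Suppose first that some $\sigma(u,v)$ is not real. Take $u_1=u_2=u$ and $v_1=v_2=v$. For one of $h=\pm1$, the common entry of $\Gamma$ has modulus greater than $1$.

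Suppose next that $\sigma$ is real and that $d=w_{11}+w_{22}-w_{12}-w_{21}\ne0$ for some choice of vectors. For $h=\pi/d$, the matrix $\Gamma$ has unimodular entries and orthogonal rows. With $Z_0=\overline\Gamma$, we get $\|Z_0\|_\infty=\sqrt2$ and $\|\Gamma\circ Z_0\|_\infty=2$.

In the remaining case, $\sigma$ is real and $\sigma(u,v)=\sigma(u,e)\sigma(e,v)/\sigma(e,e)$, where $e$ is a fixed real unit vector. We have $\sigma(u,e)/\sqrt{\sigma(e,e)}=u^*Pu$ for a real matrix $P$. This form is positive on complex unit vectors, so $P$ is symmetric and $P\succ0$. Admissibility gives $\sigma(e,v)=\overline{\sigma(v,e)}$. Hence $\sigma(u,v)=(u^*Pu)(v^*Pv)$.

The matrices $uu^*\otimes vv^*$ span $C^{n\times n}\otimes C^{n\times n}$. Thus $\sum_lA_l\otimes A_l'=P\otimes P$, that is, $L=M_P$. This was excluded. □

We can now characterize the transformations for which the theorem of Davies holds.

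**Theorem 2.2.** *Let $L$ be admissible and strongly monotone on $R^{n\times n}$. Then $L$ is uniformly $p$-Lipschitzian for all $1<p<\infty$ if and only if $L=M_P$ for some $P\in\mathcal S^n$ with $P\succ0$. For any other such $L$, there is $p_0<\infty$ such that $\operatorname{Lip}_p(L^{(m)})\to\infty$ whenever $p^*\ge p_0$.*

*Proof.* In view of Theorem 2.1, only the last statement needs proof. If $L$ is not of the form $M_P$, then neither is $L^T$. By (6), it therefore suffices to show that $s_p(L)=\infty$ for all large $p$, including $p=\infty$. Let $p\ge2$ and $s_p(L)<\infty$, and take the data of Lemma 2.5.

Consider the kernel $k_r(t)=1/(2\pi(1-re^{-\mathrm it}))$. Its real part is positive and has integral $1$. Its imaginary part is odd, is negative on $(0,\pi)$, and has integral $-\frac1{2\pi}\log\frac{1+r}{1-r}$ over $(0,\pi)$.

Given an integer $q\ge1$, choose $r$ with $(1+r)/(1-r)=e^{2\pi|h|q}$. One of the two half circles can then be divided into arcs $E_1,\dots,E_q$ such that
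$$\int_{E_\nu}k_r\,dt=\alpha_\nu-\mathrm ih,\qquad\alpha_\nu>0,\qquad\sum_\nu\alpha_\nu\le1 .$$

Let $\mathcal I=\{1,2\}^q$. On $E_\nu$, put $u_\omega=u_{\omega_\nu}$ and $v_\omega=v_{\omega_\nu}$. On the other half circle, put $u_\omega=v_\omega=e$, a real unit vector. Because $\sigma(e,e)>0$, the matrix of Lemma 2.4 is
$$\Xi=\zeta\bigotimes_{\nu=1}^q\big([e^{-\alpha_\nu w_{ij}}]\circ\Gamma\big),\qquad|\zeta|\ge c:=\min\{1,1/\sigma(e,e)\}.$$

Take $Z=\bigotimes_\nu([e^{\alpha_\nu w_{ij}}]\circ Z_0)$. Entrywise multiplication by $[w_{ij}]$ has norm at most $b=\sum|w_{ij}|$. Entrywise multiplication by $[e^{\alpha_\nu w_{ij}}]$ therefore has norm at most $e^{\alpha_\nu b}$. Schatten norms are multiplicative on tensor products, so Lemma 2.4 gives
$$c\,\|\Gamma\circ Z_0\|_p^q\le s_p(L)\,e^{2\pi|h|q/p}\,e^b\,\|Z_0\|_p^q .$$
Taking $q$th roots and letting $q\to\infty$, we obtain
$$\|\Gamma\circ Z_0\|_p\le e^{2\pi|h|/p}\|Z_0\|_p .$$
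By Lemma 2.5, this is false for $p=\infty$, and hence for all large $p$. □

## 3. Some special linear transformations.

We now turn to rates of growth for the three families considered in [1].

### 3.1. Multiplicative transformations.

Monotonicity of $M_A$ is not assumed here. For $0\le\theta<\pi/2$, put
$$\gamma(p,\theta)=\max\Big\{0,\ \frac{2\theta}\pi-\frac1{p^*},\ \frac{4\theta}\pi-1\Big\}.$$
For the upper bound, consider the maps
$$\Psi(X)=e^{\mathrm i\Theta_1}Xe^{\mathrm i\Theta_2}+G_1XG_2 \tag{7}$$
on $C^{n\times n}$, where $G_j\succ0$ and $\Theta_j$ is Hermitian with $\|\Theta_j\|_\infty\le\theta$. Let $\kappa_n(p,\theta)$ be the least constant such that $\|X\|_p\le\kappa_n(p,\theta)\|\Psi(X)\|_p$ for all such $\Psi$ and all $X$. Lemma 2.2 bounds $\kappa_n(p,0)$. We need two more estimates.

**Lemma 3.1.** (i) *If $\theta<\pi/4$, then $\kappa_n(2,\theta)\le1/\cos2\theta$.*

(ii) *For all $p$ and all $\theta<\pi/2$, we have $\kappa_n(p,\theta)\le n/\cos^2\theta$.*

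*Proof.* (i) The first term of (7) is a unitary operator whose eigenvalues have arguments in $[-2\theta,2\theta]$. The second term is a positive operator. Hence $\operatorname{Re}\langle\Psi(X),X\rangle\ge\cos2\theta\,\|X\|_2^2$.

(ii) Put $c=\cos\theta$, $U_j=e^{\mathrm i\Theta_j}$, and $R_j(t)=(U_j+\mathrm itG_j)^{-1}$ for real $t$. Then $\|R_j(t)\|_\infty\le1/c$. The eigenvalues of $G_j^{-1}U_j$ lie in the open right half-plane, where $\int_0^\infty2\lambda(\lambda^2+t^2)^{-1}dt=\pi$. Therefore
$$\int_0^\infty\big(R_j(t)+R_j(-t)\big)\,dt=\pi G_j^{-1}. \tag{8}$$

Let $W=\Psi(X)$. For $t\ne0$, we have $W=(U_1+\mathrm itG_1)XU_2-\mathrm itG_1X(U_2+\mathrm it^{-1}G_2)$. It follows that
$$R_1(t)WR_2(1/t)=X-\mathrm it^{-1}XG_2R_2(1/t)-\mathrm itR_1(t)G_1X .$$
Subtract the same identity at $-t$, integrate against $dt/t$, and use (8). This gives
$$-2\pi\mathrm iX=\int_0^\infty\big[R_1(t)WR_2(1/t)-R_1(-t)WR_2(-1/t)\big]\frac{dt}t .$$
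Consequently,
$$\|X\|_p\le\frac{\|W\|_p}{2\pi c}\sum_{j=1}^2\int_0^\infty\|R_j(t)-R_j(-t)\|_\infty\frac{dt}t. \tag{9}$$

Drop the index $j$. The identities $R+R^*=R^*(U+U^*)R=R(U+U^*)R^*$ show that $\|RG^{1/2}\|_2^2$ and $\|G^{1/2}R\|_2^2$ are both at most $c^{-1}\operatorname{Re}\operatorname{tr}(GR)$. Because $R(t)-R(-t)=-2\mathrm itR(t)GR(-t)$, we get
$$\frac{\|R(t)-R(-t)\|_\infty}t\le\|R(t)G^{1/2}\|_2^2+\|G^{1/2}R(-t)\|_2^2\le\frac1c\operatorname{Re}\operatorname{tr}\big(G(R(t)+R(-t))\big).$$
By (8), each integral in (9) is at most $\pi n/c$. □

The next lemma interpolates in the norm and in the angle at the same time.

**Lemma 3.2.** *Let $\theta_0,\theta_1\in[0,\pi/2)$ and $s\in[0,1]$. If $(1/p,\theta)=(1-s)(1/p_0,\theta_0)+s(1/p_1,\theta_1)$, then*
$$\kappa_n(p,\theta)\le e^4\,\kappa_n(p_0,\theta_0)^{1-s}\kappa_n(p_1,\theta_1)^s .$$

*Proof.* In (7), write $\Theta_j=\theta H_j$ with $H_j$ Hermitian and $\|H_j\|_\infty\le1$. Put $\vartheta(z)=(1-z)\theta_0+z\theta_1$ and
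$$\Psi_z(X)=e^{\mathrm i\vartheta(z)H_1}Xe^{\mathrm i\vartheta(z)H_2}+G_1XG_2 .$$
Write $\vartheta(z)=u+\mathrm iv$ and $E_j=e^{-vH_j/2}$. Then $\Psi_z(X)=E_1\Psi'(E_1XE_2)E_2$, where $\Psi'$ is the map (7) with data $uH_j$ and $E_j^{-1}G_jE_j^{-1}$.

By Lemma 3.1, $\Psi_z$ is invertible on the strip $0\le\operatorname{Re}z\le1$. For every $q$,
$$\|\Psi_z^{-1}\|_{q\to q}\le e^{2|v|}\kappa_n(q,u)\le e^{\pi|\operatorname{Im}z|}\kappa_n(q,u).$$
Apply Theorem 1.2 to $e^{(z-s)^2}\Psi_z^{-1}$, noting that $1-y^2+\pi|y|\le4$ for real $y$. □

For the lower bound, we use an explicit model. Put
$$\beta=\frac\theta\pi,\qquad f(z)=\Big(\frac{1+z}{1-z}\Big)^\beta,\qquad F=T_k(f),\qquad K=F^{-1}F^T .$$
The function $f$ is the usual factor of a symbol with two jumps [2]. Weights with one zero and one pole were used to produce power growth, in another problem, by Spijker et al. [17].

The matrix $F$ is real and lower triangular with unit diagonal, and $F^j=T_k(f^j)$ for $j=\pm1,\pm2$. Let $J$ be the matrix with ones on the antidiagonal and zeros elsewhere, and let $\Sigma=\operatorname{diag}((-1)^i)$. Because $F$ is Toeplitz and $f(-z)=1/f(z)$,
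$$JFJ=F^T,\qquad\Sigma F\Sigma=F^{-1},\qquad\Pi_{\Delta_k}(F^jJ)=J. \tag{10}$$
Below, $c_\theta$ and $C_\theta$ denote positive constants depending only on $\theta$.

**Lemma 3.3.** (i) *There are $N\le2k$, a matrix $H$ of order $N$ with $0\preceq H\preceq I$, and an $N\times k$ matrix $E$ whose last $k$ rows form $I_k$, such that*
$$\widehat KE=\begin{bmatrix}0\\K\end{bmatrix},\qquad\text{where }\ \widehat K=e^{\mathrm i\theta}H+e^{-\mathrm i\theta}(I-H).$$

(ii) *For all $x\in C^k$, we have $\operatorname{Re}x^*Kx\ge\cos\theta\,\max\{\|x\|^2,\|Kx\|^2\}$.*

(iii) *For $j=1,2$, we have $\|F^{-j}\|_p=\|F^j\|_p\ge c_\theta k^{j\beta}\big\|(l^{-j\beta})_{1\le l\le1+k/4}\big\|_{\ell^p}$.*

*Proof.* (i) On the circle, $f/\bar f=e^{\mathrm i\theta\operatorname{sgn}t}$. Let $\mathcal T$ be the Toeplitz operator on $H^2$ with this symbol. Because $\beta<1/2$, both $f$ and $1/f$ belong to $H^2$.

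For a polynomial $x$, direct substitution gives $\mathcal T^{-1}x=f^{-1}\Pi_+(\bar fx)$. Thus the leading $k\times k$ block of $\mathcal T^{-1}$ is $F^{-1}F^T$. Define the isometry $\iota:C^k\to H^2$ by $\iota e_i=z^{k-i}$. By (10), $\iota^*\mathcal T^{-1}\iota=K^{-1}$.

Put $E=\mathcal T^{-1}\iota K$, so that $\iota^*E=I$ and $\mathcal TE=\iota K$. The sum of the ranges of $\iota$ and $E$ has dimension $N\le2k$. Give it an orthonormal basis ending with $\iota e_1,\dots,\iota e_k$. Let $H$ be the compression to this space of multiplication by $1_{(0,\pi)}$. Then $\widehat K$ is the compression of $\mathcal T$, and (i) follows.

(ii) We have $\operatorname{Re}x^*Kx=\operatorname{Re}(Ex)^*\widehat KEx=\cos\theta\,\|Ex\|^2$. Also $\|Ex\|\ge\|x\|$ and $\|Ex\|\ge\|\widehat KEx\|=\|Kx\|$.

(iii) The equality follows from (10). In the discrete Fourier basis, the diagonal entries of $T_k(f^j)$ are the Fejér means of $f^j$ at the points $2\pi(l-1)/k$.

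The Fejér kernel is nonnegative and is at least a constant multiple of $k$ on $[-1/k,1/k]$. Moreover, $\operatorname{Re}f^j\ge\cos\theta\,|\cot(t/2)|^{j\beta}$. Hence, for $l\le1+k/4$, the $l$th diagonal entry has real part at least $c_\theta(k/l)^{j\beta}$. A Schatten norm dominates the $\ell^p$-norm of the diagonal. □

**Lemma 3.4.** *Let $\Phi_k(W)=F^{-T}\,\Pi_{\Delta_k}(FWF^T)\,F^{-1}$. Then $\|\Phi_k\|_{p\to p}\ge c_\theta k^{\gamma(p,\theta)}$. If $\theta\ge\pi/(2p^*)$, then $\|\Phi_k\|_{p\to p}\to\infty$.*

*Proof.* By (10), the adjoint of $\Phi_k$ is $W\mapsto\Sigma\Phi_k(\Sigma W\Sigma)\Sigma$. The norms for $p$ and $p'$ are therefore equal, and we may assume that $p\ge2$.

Again by (10), $FJF^T=F^2J$, and so $\Phi_k(J)=JF^{-2}$. Hence
$$\|\Phi_k\|_{p\to p}\ge k^{-1/p}\|F^{-2}\|_p .$$
This is at least $1$, because $F^{-2}$ has unit diagonal. By Lemma 3.3(iii), it is also at least $c_\theta k^{2\beta-1/p}$, and it tends to infinity when $2\beta=1/p>0$. If $2\beta=1/p=0$, then $\Phi_k=\Pi_{\Delta_k}$, whose norm tends to infinity by Theorem 1.1.

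It remains to obtain the exponent $4\beta-1$. Let $x=F^{-1}(1,\dots,1)^T$ and $y=\Sigma x$. Then $F^{-1}y=\Sigma(1,\dots,1)^T$, and
$$|\langle\Phi_k(xx^T),yy^T\rangle|=\Big|\sum_{i+j\le k+1}(-1)^{i+j}\Big|=\lceil k/2\rceil .$$
The entries of $x$ are the first $k$ Taylor coefficients of $(1-z)^{\beta-1}(1+z)^{-\beta}$. Because $2\beta<1$, Parseval's identity on the circle of radius $k/(k+1)$ gives
$$\|x\|^2\le C_\theta\Big(1+\int_0^\pi(t+1/k)^{2\beta-2}dt\Big)\le C_\theta k^{1-2\beta}.$$
Therefore $\|\Phi_k\|_{p\to p}\ge k/(2\|x\|^4)\ge c_\theta k^{4\beta-1}$. □

**Theorem 3.1.** *Let $A\in R^{n\times n}$ satisfy $(A+A^T)/2\succeq aI$ with $a>0$. Let $\theta=\theta(A)$ and $1\le p\le\infty$.*

(i) *$M_A$ has the GUS-property and, with an absolute constant $C$,*
$$\operatorname{Lip}_p(M_A)\le Ca^{-2}\big(\log^2(n+2)+\sec^2\theta\big)\,n^{\gamma(p,\theta)} .$$

(ii) *If $\theta<\pi/(2p^*)$, then $\operatorname{Lip}_p(M_A)\le C_{p,\theta}\,a^{-2}$, with $C_{p,\theta}$ independent of $n$.*

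(iii) *There are $c_A,C_A>0$ such that, for all $m\ge1$,*
$$c_A\,m^{\gamma(p,\theta)}\le\operatorname{Lip}_p(M_{A\otimes I_m})\le C_A\,m^{\gamma(p,\theta)}\log^2(m+2).$$

(iv) *$M_A$ is uniformly $p$-Lipschitzian if and only if $\theta<\pi/(2p^*)$.*

*Proof.* (i) We use the sectorial decomposition of $A$; see Zhang [18]. Write $A=A_0+\mathrm iA_1$ with $A_0,A_1$ Hermitian, and put
$$\Theta=\arctan(A_0^{-1/2}A_1A_0^{-1/2}),\qquad T=(\cos\Theta)^{-1/2}A_0^{1/2}.$$
Then $A=T^*e^{\mathrm i\Theta}T$, $\|\Theta\|_\infty=\theta$, and $T^*T\succeq aI$. We have $AXA^T+GXG=T^*\Psi(TXT^*)T$, where $\Psi$ is the map (7) with $\Theta_1=-\Theta_2=\Theta$ and $G_1=G_2=T^{-*}GT^{-1}$. By Lemmas 2.1 and 3.1, $M_A$ has the GUS-property and
$$\operatorname{Lip}_p(M_A)\le a^{-2}\kappa_n(p,\theta).$$

Let $0<\epsilon<1$, and suppose that $\tau:=2\theta/((1-\epsilon)\pi)\le1$. Put $x=1/p$. We write $(x,\tau)$ as a convex combination of three points
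$$(x_0,0),\qquad(\tfrac12,\tfrac12),\qquad(x_1,1),$$
with $x_0,x_1\in[0,1]$. For $x\le1/2$, use the following table, omitting any point of weight zero. For $x>1/2$, reflect in the line $x=1/2$.

| Range | Weights | Points |
|---|---|---|
| $\tau\le x$ | $1-2\tau,\ \ 2\tau,\ \ 0$ | $x_0=(x-\tau)/(1-2\tau)$ |
| $x\le\tau\le1-x$ | $1-x-\tau,\ \ 2x,\ \ \tau-x$ | $x_0=x_1=0$ |
| $1-x\le\tau$ | $0,\ \ 2-2\tau,\ \ 2\tau-1$ | $x_1=(x+\tau-1)/(2\tau-1)$ |

The three points correspond to the angles $0$, $(1-\epsilon)\pi/4$ and $(1-\epsilon)\pi/2$. By Lemmas 2.2 and 3.1, the values of $\kappa_n$ there are at most $C\log(n+2)$, $1/\epsilon$ and $n/\epsilon^2$. The third weight is
$$\max\{0,\ \tau-1/p^*,\ 2\tau-1\}\le\gamma(p,\theta)+2\epsilon .$$

Take $\epsilon=1/\log(n+2)$, so that $n^{2\epsilon}\le e^2$. If $\tau\le1$, two applications of Lemma 3.2 give $\kappa_n(p,\theta)\le Cn^\gamma\log^2(n+2)$. If $\tau>1$, then $\gamma>1-2\epsilon$, and Lemma 3.1(ii) gives $\kappa_n(p,\theta)\le e^2n^\gamma\sec^2\theta$.

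(ii) Choose $\epsilon$, depending only on $p$ and $\theta$, such that $\tau<1/p^*$. The first row of the table applies, with $0<x_0<1$. Now interpolate between the bounds $t_{1/x_0}$ and $1/\epsilon$.

(iii) and (iv). Passing from $A$ to $A\otimes I_m$ changes neither $a$ nor $\theta$. The upper bounds therefore follow from (i) and (ii).

For the lower bounds, choose a unit vector $\xi$ with $\xi^*A\xi=\rho e^{\mathrm i\theta}$, where $\rho>0$. This is possible because $A$ is real, and for the same reason $\bar\xi^*A\bar\xi=\rho e^{-\mathrm i\theta}$. Take $N,H,E,\widehat K$ from Lemma 3.3, and define an isometry $U:C^N\to C^n\otimes C^{2N}$ by
$$Ux=(\xi\otimes H^{1/2}x)\oplus(\bar\xi\otimes(I-H)^{1/2}x).$$
Then $U^*(A\otimes I)U=\rho\widehat K$, and so $(M_A)_{U,U}(X)=\rho^2\widehat KX\widehat K^*$.

Let $W\in C^{k\times k}$ and $B=\Phi_k(W)$. Because $F$ is lower triangular, $B$ is supported on $\Delta_k$, and
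$$KBK^T=F^{-1}\,\Pi_{\Delta_k}(FWF^T)\,F^{-T}$$
agrees with $W$ on $\Delta_k$.

Let $D$ be the staircase obtained from $\{1,\dots,N\}^2$ by removing the complement of $\Delta_k$ in the last $k\times k$ diagonal block. The matrix $EBE^*$ has $B$ as this block, so it is supported on $D$. Its image under $(M_A)_{U,U}$ is $\rho^2(0\oplus KBK^T)$, which agrees with $\rho^2(0\oplus W)$ on $D$. Because $\|B\|_p\le\|EBE^*\|_p$ and $8N\le16k$, Lemma 2.3 gives
$$\operatorname{Lip}_p(M_{A\otimes I_{16k}})\ge\rho^{-2}\|\Phi_k\|_{p\to p}.$$
Lemma 3.4 and monotonicity in $m$ complete the proof. □

Because $M_{-A}=M_A$, part (i) also gives the converse of the first implication in [1, Theorem 3.4].

**Example 3.1.** Let $A$ be the rotation of $R^2$ through $\theta\in(0,\pi/2)$, so that $\theta(A)=\theta$.

For $\theta=\pi/6$, every $M_{A\otimes I_m}$ is strongly monotone with modulus $1/2$. Its Lipschitz constants are bounded in $m$ exactly for $3/2<p<3$, and they equal $m^{1/3+o(1)}$ in the spectral norm.

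For $\theta=\pi/3$, the constants are $m^{1/3+o(1)}$ for all $3/2\le p\le3$, and $m^{2/3+o(1)}$ in the spectral norm. The latter exceeds the rate that (1) allows for uniformly strongly monotone families.

### 3.2. Lyapunov transformations.

**Theorem 3.2.** (i) *Let $A$ be positive definite. Then $L_A$ is uniformly $p$-Lipschitzian for all $1<p<\infty$ if and only if $A$ is a multiple of $I$.*

(ii) *Let $0<\theta<\pi/2$. For every $k$, there is a real matrix $A$ of order $4k$, with $(A+A^T)/2\succeq(\cos\theta)I$ and $\|A\|_\infty\le\sec\theta$, such that*
$$\operatorname{Lip}_p(L_A)\ge c_\theta k^{\theta/\pi-1/p}\qquad(2\le p\le\infty).$$

*Proof.* (i) $L_A$ is admissible and strongly monotone on $R^{n\times n}$. If $A$ is scalar, then $L_A$ is a positive multiple of the identity. Otherwise, $A\otimes I+I\otimes A^T$ has tensor rank two and cannot equal $P\otimes P$. Now apply Theorem 2.2.

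(ii) Take $A=K\otimes I_4$, which has the required bounds by Lemma 3.3(ii). The matrix $B=JF^{-1}=F^{-T}J$ is supported on $\Delta_k$, and $KB=BK^T=F^{-1}J$. By (10), $\Pi_{\Delta_k}L_K(B)=2J$. Lemma 2.3, with $m=1$ and $U=V=I$, gives
$$\|F^{-1}\|_p\le2k^{1/p}\operatorname{Lip}_p(L_A).$$
Now use Lemma 3.3(iii). □

**Example 3.2.** Let $A=\operatorname{diag}(1,2)\otimes I_m$. Then $\phi_{M_A}(Q)$ and $\phi_{L_A}(Q)$ minimize, respectively,
$$\tfrac12\operatorname{tr}(AXAX)+\langle Q,X\rangle\qquad\text{and}\qquad\operatorname{tr}(AX^2)+\langle Q,X\rangle$$
over $X\succeq0$. Both objectives are strongly convex, with condition numbers independent of $m$. The first minimizer is Lipschitz in $Q$, uniformly in $m$, for each $1<p<\infty$. By Theorem 2.2, the second is not, once $p$ is large. Thus the failure also occurs for self-adjoint transformations.

### 3.3. Stein transformations.

**Theorem 3.3.** (i) *Let $\|A\|_\infty<1$. Then $S_A$ is uniformly $p$-Lipschitzian for all $1<p<\infty$ if and only if $A$ is a multiple of $I$.*

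(ii) *Let $0<\theta<\pi/2$. For every $k$, there is a real matrix $A$ of order $8k$, with $\|A\|_\infty^2\le\sin\theta$, such that*
$$\operatorname{Lip}_p(S_A)\ge c_\theta k^{\theta/\pi-1/p}\qquad(2\le p\le\infty).$$

*Proof.* (i) $S_A$ is admissible and strongly monotone on $R^{n\times n}$. Argue as in Theorem 3.2, with the tensor $I\otimes I-A\otimes A^T$.

(ii) Lemma 3.3(ii) gives
$$\|x-(\cos\theta)Kx\|^2\le\|x\|^2-\cos\theta\,\operatorname{Re}x^*Kx\le\sin^2\theta\,\|x\|^2 .$$
Put $r=\sqrt{\sin\theta}$, $A_0=r^{-1}(I-(\cos\theta)K)\oplus rI_k$, and $A=A_0\otimes I_4$. Then $\|A\|_\infty\le r$.

If $U$ and $V$ are the inclusions of the two summands, then $(S_{A_0})_{U,V}(B)=(\cos\theta)KB$. Apply Lemma 2.3 with $D=\Delta_k$, $B=JF^{-1}$ and $W=(\cos\theta)J$, and then use Lemma 3.3(iii). □

For fixed $\theta$, the transformations in Theorems 3.2(ii) and 3.3(ii) are bounded and strongly monotone, uniformly in $k$. Because $\theta$ can be taken close to $\pi/2$, the exponent $1/2-1/p$ in (1) cannot be lowered for either class when $p\ge2$.

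We have not determined the exact logarithmic factor in Theorem 3.1(iii), or the best $p_0$ in Theorem 2.2 for a general $L$.

## References

[1] Balaji, R., T. Parthasarathy, D. Sampangi Raman, V. Vetrivel. 2005. On the Lipschitz continuity of the solution map in semidefinite linear complementarity problems. *Math. Oper. Res.* **30** 462–471.

[2] Böttcher, A., B. Silbermann. 2006. *Analysis of Toeplitz Operators*, 2nd ed. Springer, Berlin.

[3] Caspers, M., S. Montgomery-Smith, D. Potapov, F. Sukochev. 2014. The best constants for operator Lipschitz functions on Schatten classes. *J. Funct. Anal.* **267** 3557–3579.

[4] Chen, X., H. Qi. 2006. Cartesian P-property and its applications to the semidefinite linear complementarity problem. *Math. Programming* **106** 177–201.

[5] Chen, X., P. Tseng. 2003. Non-interior continuation methods for solving semidefinite complementarity problems. *Math. Programming* **95** 431–474.

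[6] Davies, E. B. 1988. Lipschitz continuity of functions of operators in the Schatten classes. *J. London Math. Soc.* **37** 148–157.

[7] Gohberg, I. C., M. G. Krein. 1970. *Theory and Applications of Volterra Operators in Hilbert Space*. AMS, Providence, RI.

[8] Gowda, M. S., Y. Song, G. Ravindran. 2003. On some interconnections between strict monotonicity, globally uniquely solvable, and P properties in semidefinite linear complementarity problems. *Linear Algebra Appl.* **370** 355–368.

[9] Kato, T. 1973. Continuity of the map $S\to|S|$ for linear operators. *Proc. Japan Acad.* **49** 157–160.

[10] Kwapień, S., A. Pełczyński. 1970. The main triangle projection in matrix spaces and its applications. *Studia Math.* **34** 43–68.

[11] Ma, J., D. Sun. 2025. The Aubin property for generalized equations over $C^2$-cone reducible sets. arXiv:2509.14194.

[12] Meyers, N. G. 1963. An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations. *Ann. Scuola Norm. Sup. Pisa* **17** 189–206.

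[13] Miao, X.-H., J.-S. Chen. 2012. Lipschitz continuity of the solution mapping of symmetric cone complementarity problems. *Abstr. Appl. Anal.* **2012** Article 130682.

[14] Ortega, J. M., W. C. Rheinboldt. 1970. *Iterative Solution of Nonlinear Equations in Several Variables*. Academic Press, New York.

[15] Potapov, D., F. Sukochev. 2011. Operator-Lipschitz functions in Schatten–von Neumann classes. *Acta Math.* **207** 375–389.

[16] Simon, B. 2005. *Trace Ideals and Their Applications*, 2nd ed. AMS, Providence, RI.

[17] Spijker, M. N., S. Tracogna, B. D. Welfert. 2003. About the sharpness of the stability estimates in the Kreiss matrix theorem. *Math. Comp.* **72** 697–713.

[18] Zhang, F. 2015. A matrix decomposition and its applications. *Linear Multilinear Algebra* **63** 2033–2042.
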